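\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\stitle}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Price of Collecting Telemetry in Real Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most locally differentially private (LDP) protocols are designed to run once, while telemetry has to be collected and analyzed continually. We ask how much this costs, for arbitrary tasks and arbitrarily changing data. The benchmark is a collector who works in hindsight: it waits until all $T$ rounds are over, queries users about their complete histories, and only then answers for each round.

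We show that every non-interactive hindsight protocol with $n$ users can be run in real time with $O(n\log^2T)$ users. The same pure $\eps$-LDP guarantee, for $\eps\le1$, covers each user's entire stream. The error probability in each round grows by an arbitrarily small constant. The factor $\log^2T$ is optimal, even against fully interactive real-time protocols. For hindsight protocols with $r$ stages of interaction, we show that the number of users needed in real time is polynomial in $n$ and $\log T$, and that the degree of the polynomial is $\Theta(r)$.
\end{abstract}

\section{Introduction}

A telemetry system asks the same devices for data many times and publishes statistics as it goes. Repeating a locally private algorithm in each round soon exhausts any privacy budget. RAPPOR \cite{EPK} addressed this by memoizing responses. Ding, Kulkarni and Yekhanin \cite{DKY} extended the approach to counters by combining a one-bit mean estimator, {\sf 1BitMean}, with $\alpha$-point rounding, memoization and output perturbation. Their guarantee holds among users who share a behavior pattern, and as they point out, it is weaker than LDP. Later work obtained LDP for the whole stream, for particular statistics of data that change rarely \cite{JRUW,EFMRTT,OWW}.

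Behind this work is a general question: {\em can any locally private algorithm be made continual, and at what cost?} Part of the cost has nothing to do with time, since $T$ unrelated statistics are expensive even when they are requested together. To isolate the rest, we compare with a collector who must produce the same $T$ answers but may wait until the end. This collector appears to have a large advantage. Its users can hash their complete logs, or report on whichever event turned out to matter. A user reporting in real time does not yet have this information.

\stitle{Our results.} We show that for non-interactive protocols the advantage is small, and we determine its order.

\begin{itemize}
\item {\em Every non-interactive hindsight protocol with $n$ users can be run in real time with $O(n\log^2T)$ users} (Theorem~\ref{thm:main}). Nothing is assumed about the task, the size of the domain, or how often the data change. The collector sends no feedback. With one more logarithmic factor, one bit per user per round suffices.

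\item The factor $\log^2T$ cannot be improved, even if the real-time collector interacts freely with users (Theorem~\ref{thm:lower}).

\item If values change at most $k$ times, the output distribution of {\em any} single-round protocol on the current values can be reproduced exactly in every round. This takes $O(kn\log^2T)$ users in expectation, each sending at most one bit per round. Small changes are charged only for their size (Theorem~\ref{thm:current}).

\item A hindsight protocol with $r$ stages can be run in real time with $\eps^{-2}(n\log T)^{O(r)}$ users. The exponent must grow linearly with $r$ (Theorems~\ref{thm:stages} and~\ref{thm:sep}).
\end{itemize}

\subsection{Preliminaries and problem formulation}

Throughout, $0<\eps\le1$, the horizon $T\ge2$ is known, and $L=\lfloor\log_2T\rfloor+1$. The letters $C,c$ denote positive absolute constants. A user's {\em history} is $x=(x_1,\dots,x_T)\in V^T$, where $V$ is finite. Users draw their histories independently from an unknown {\em population} $p$ on a known set $X\subseteq V^T$, which may be all of $V^T$. We write $x_{\le t}$ for a prefix, $p_{\le t}$ for its law, and $f(q)=\E_{x\sim q}f(x)$.

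\stitle{Local privacy.} A randomizer $R$ is $\eps$-LDP if $\Pr[R(x)\in S]\le e^\eps\Pr[R(x')\in S]$ for all $x,x',S$. A protocol is $\eps$-LDP if its whole transcript, including public coins, satisfies this inequality when one user's history is replaced. The real-time protocols we construct are private on all of $V^T$. Assumptions on the data are used only for accuracy.

\stitle{Hindsight protocols.} Users know their complete histories. They are divided in advance into $r$ nonempty stages. Each sends one message, from a finite set, through an $\eps$-LDP randomizer determined by shared public coins and the messages of earlier stages. The protocol is {\em non-interactive} if $r=1$. A seed that belongs to one user counts as part of that user's message, not as a shared coin. From the transcript the collector computes answers $a_1,\dots,a_T$. We write $\Pi(q)$ for the law of the transcript on population $q$.

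\stitle{Real-time protocols.} In round $t$ each user knows only $x_{\le t}$, and the collector must output $a_t$ before round $t+1$. The protocol is {\em passive} if the collector only listens after a data-independent setup. Otherwise any interaction is allowed.

\stitle{Tasks.} A {\em task} assigns a set of acceptable answers to each pair $(t,p_{\le t})$. A protocol solves it with error $\beta$ if, for every $p$ and $t$, the answer $a_t$ is acceptable with probability at least $1-\beta$. This covers estimation, testing, selection and learning from the data seen so far.

\begin{definition}
A real-time protocol {\em $\gamma$-simulates} a hindsight protocol if the following holds for every $p$ and $t$. In round $t$ the collector can produce a transcript whose law is within total variation distance $\gamma$ of $\Pi(q_t)$, for some population $q_t$ on $X$ with $(q_t)_{\le t}=p_{\le t}$.
\end{definition}

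The populations $q_t$ and $p$ have the same acceptable answers in round $t$. So any task that the hindsight protocol solves with error $\beta$ is solved in real time with error $\beta+\gamma$. As in \cite{DKY}, accuracy is stated for each round. When the acceptable sets are intervals and the error is at most $1/3$, the median of $O(\log T)$ independent copies is correct in all rounds at once with high probability.

\subsection{Repeated collection and overview of the framework}

\stitle{Earlier work.} Joseph et al.\ \cite{JRUW} track means and heavy hitters when users fall into groups whose distributions seldom change. Erlingsson et al.\ \cite{EFMRTT} track frequencies when each user changes at most $k$ times, by sampling a level of the binary tree of \cite{DNPR,CSS}. Ohrimenko, Wirth and Wu \cite{OWW} use correlated noise to reduce the dependence of the error on $k$ to $\sqrt k$; see \cite{ZWCFS} for the offline problem. For binary frequencies, Theorem~\ref{thm:current} has the same dependence on $k$ and $T$ as the per-round bound of \cite{OWW}. What it adds is exact simulation of all protocols. Edmonds, Nikolov and Ullman \cite{ENU} study linear queries in the offline non-interactive model, where thresholds already need $\Omega(\log^2T)$ users. Our lower bound is for a task whose offline cost does not depend on $T$.

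In the central model, Jain et al.\ \cite{JRSS} compare continual release with the release of a single answer. Bun, Steinke and Ullman \cite{BSU} study queries that arrive online, and Gogate, Tomashevsky and Zhou \cite{GTZ} obtain continual release from non-private approximation algorithms. We know of no earlier general conversion from hindsight to real time in the local model.

\stitle{The framework.} Like that of \cite{DKY}, our construction is built on the means of counters. It has three components.

1) A tournament reproduces the message of any randomizer from a constant number of noisy counter means (Section~\ref{sec:single}).

2) These counters depend on the future, so each user evaluates them on a guess. We find one guessing rule under which a typical counter moves little, whatever the history (Section~\ref{sec:guess}).

3) Correlated perturbation releases the movements under pure LDP (Section~\ref{sec:perturb}).

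The results concern the number of users. The constants are large, and the guessing rule is defined by a convex program over $X$, for which we claim no efficient algorithm.

\section{A single-round mechanism for arbitrary randomizers}\label{sec:single}

Let $R$ be an $\eps$-LDP randomizer. Fix an input $x^\circ$, and let $\mu$ be the law of $R(x^\circ)$. For each message $z$ in its support define
\begin{equation}\label{eq:f}
f_z(x)=\frac1{2\eps}\left(\frac{R(z\mid x)}{\mu(z)}-1\right)\in[-1,1].
\end{equation}
On an input drawn from $q$, the message $z$ has probability $\mu(z)(1+y_z)$, where $y_z=2\eps f_z(q)\in[-2/3,2]$. Note that $\sum_z\mu(z)y_z=0$.

Likelihood ratios were used to simulate randomizers by rejection sampling in \cite{KLNRS,BS}. We need a sampler that fixes all its queries at setup, never rejects, and tolerates constant noise. We build it as a Bernoulli factory in the spirit of \cite{KO}.

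\begin{definition}
Let $\pi_k=k^{-6}/\sum_{j\ge1}j^{-6}$ for $k\ge1$. A {\em probe} of $y\in\mathbb R$ is a random pair $(K,Y)$ with $K\sim\pi$ and $\E[e^{\ii Y}\mid K]=e^{-1/2}e^{\ii Ky}$.
\end{definition}

For example, $Y=Ky+\mathcal N(0,1)$ gives a probe. Note that $\E K^4<\infty$.

\begin{theorem}\label{thm:tour}
There is an absolute constant $M$ with the following property. The collector can draw messages $z_1,\dots,z_M$, each with marginal law $\mu$, without knowing $q$. Given conditionally independent probes of $y_{z_1},\dots,y_{z_M}$, it can then output a message distributed exactly as $R(x)$ for $x\sim q$.
\end{theorem}

The proof uses the following estimator.

\begin{lemma}\label{lem:est}
There is an absolute integer $D$ such that, for every $\theta\in[0,1]$, a probe of any $y\in[-2/3,2]$ yields a random variable $\xi$ with $|\xi|\le D/2$ and $\E\xi=y/(1+\theta y)$.
\end{lemma}

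\begin{proof}
Multiply $y/(1+\theta y)$ by a fixed smooth function that equals $1$ on $[-2/3,2]$ and is supported in $(-3/4,3)$. Extend the product to a $2\pi$-periodic function $\phi$. Its derivatives of order at most six are bounded uniformly in $\theta$. Hence its Fourier coefficients satisfy $|\hat\phi(0)|\le C$ and $|\hat\phi(k)|\le Ck^{-6}$ for $k\ge1$. So
\[
\xi=\hat\phi(0)+2\sqrt e\,\mathrm{Re}\big(\hat\phi(K)e^{\ii Y}\big)/\pi_K
\]
is bounded by an absolute constant. Its mean is $\hat\phi(0)+2\sum_{k\ge1}\mathrm{Re}(\hat\phi(k)e^{\ii ky})=\phi(y)$.
\end{proof}

\stitle{Mechanism {\sf Tournament}:} Draw $2^D$ independent candidates from $\mu$ and request $D$ probes for each, so that $M=D2^D$. For $a=0,\dots,D-1$, pair up the survivors. In a pair $(z,z')$, apply Lemma~\ref{lem:est} with $\theta=a/D$ to one unused probe of each, obtaining $\xi$ and $\xi'$. Keep $z$ with probability $\frac12+\frac{\xi-\xi'}{2D}$, and otherwise keep $z'$. Output the last survivor.

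\begin{proof}[Proof of Theorem~\ref{thm:tour}]
We show by induction that after $a$ steps the survivors are independent with law $\mu_a(z)=\mu(z)(1+ay_z/D)$. Independence holds because distinct survivors use disjoint candidates and probes. Put $\phi_z=y_z/(1+ay_z/D)$. Its mean under $\mu_a$ is $\sum_z\mu(z)y_z=0$. Adding the two positions in a pair, the winner equals $z$ with probability
\[
2\mu_a(z)\left(\frac12+\frac{\phi_z}{2D}\right)=\mu_a(z)+\frac{\mu(z)y_z}{D}=\mu_{a+1}(z).
\]
Finally, $\mu_D(z)=\mu(z)(1+y_z)$.
\end{proof}

\section{Guessing the future for continual collection}\label{sec:guess}

\subsection{The energy of a counter}

The {\em level} $j(t)\in\{0,\dots,L-1\}$ of a round $t$ is the exponent of the largest power of two dividing $t$. Put $t^-=t-2^{j(t)}$. The {\em chain} of $t$ consists of the positive terms of $t,t^-,t^{--},\dots$. Its elements have distinct levels.

A {\em counter} is a sequence $\mathbf c=(c_1,\dots,c_T)\in[-1,1]^T$. We set $c_0=0$ and $\Delta_t\mathbf c=c_t-c_{t^-}$. Thus $c_t$ is the sum of $\Delta_s\mathbf c$ over the chain of $t$. The {\em energies} of the counter are
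\[
\En_j(\mathbf c)=\sum_{t:\,j(t)=j}(\Delta_t\mathbf c)^2,\qquad
\En(\mathbf c)=\frac1L\sum_{j=0}^{L-1}\En_j(\mathbf c).
\]

\subsection{A guessing rule for all histories}

A {\em guessing rule} $g$ assigns to each prefix $h$ of an element of $X$ a distribution $g_h$ on the elements of $X$ that extend $h$. It turns a function $f:X\to[-1,1]$ into a counter $f^g(x)$ with entries $f(g_{x_{\le t}})$, which the user can compute in real time. Put
\begin{equation}\label{eq:q}
q_t=\E_{x\sim p}\,g_{x_{\le t}}.
\end{equation}
Then $(q_t)_{\le t}=p_{\le t}$, and the population mean of the counter in round $t$ is $f(q_t)$.

The choice of rule matters. If $f$ hashes the whole history and the user guesses that all future values are zero, the counter may change in a constant fraction of the rounds. Nor can the rule be fitted to the functions that the collector actually draws, since $q_t$ would then depend on the protocol's randomness. It may depend only on their distribution.

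\begin{theorem}\label{thm:guess}
For every distribution $\F$ on functions $X\to[-1,1]$ there is a guessing rule $g$ such that, for every $x\in X$,
\begin{equation}\label{eq:guess}
\Psi(g,x):=\E_{f\sim\F}\ \frac1L\sum_{j=0}^{L-1}\exp\big(\En_j(f^g(x))/4\big)\le3 .
\end{equation}
\end{theorem}

This resembles chasing nested convex bodies \cite{BKLLS}, with a cost that does not depend on the dimension. As is common in online learning \cite{AABR}, we use minimax duality to reduce it to a martingale inequality.

\begin{lemma}\label{lem:mart}
If $m_1,m_2,\dots$ is a finite martingale in $[-1,1]$ with differences $d_a=m_a-m_{a-1}$ for $a\ge2$, then $\E\exp(\sum_ad_a^2/4)\le2$.
\end{lemma}

\begin{proof}
Let $W_a=\prod_{2\le b\le a}(1+d_b^2/2)$. Conditionally on the past,
\[
\E\big[(1+d_a^2/2)(2-m_a^2)\big]\le\E[2-m_a^2]+\E d_a^2=2-m_{a-1}^2.
\]
So $W_a(2-m_a^2)$ is a supermartingale. Since $1\le2-m_a^2\le2$, we get $\E W_a\le2$. It remains to use $e^{s/4}\le1+s/2$ for $0\le s\le4$.
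\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guess}]
The rules form a finite product of simplices. The counter $f^g(x)$ is affine in $g$, so $\Psi(g,x)$ is convex and continuous in $g$. By the minimax theorem,
\[
\min_g\max_x\Psi(g,x)=\max_\nu\min_g\E_{x\sim\nu}\Psi(g,x),
\]
where $\nu$ ranges over distributions on $X$. Given $\nu$, let $g_h$ be $\nu$ conditioned on the prefix $h$, defined arbitrarily if $h$ has probability zero.

For $x\sim\nu$ and any fixed $f$, the entries $c_t=\E[f(x)\mid x_{\le t}]$, $t\ge1$, form a martingale. Fix $j$ and put $m_a=c_{a2^j}$. Then $\En_j\le1+\sum_{a\ge2}d_a^2$. Lemma~\ref{lem:mart} gives $\E_x\exp(\En_j/4)\le2e^{1/4}<3$. Average over $f$ and $j$.
\end{proof}

By Jensen's inequality, \eqref{eq:guess} also gives $\E_f\exp(\En(f^g(x))/4)\le3$.

\section{Output perturbation}\label{sec:perturb}

We can now state the main result. When we bound the expected number of users, that number is drawn at setup, independently of the data.

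\begin{theorem}\label{thm:main}
Let $0<\gamma\le1/2$. Every non-interactive $\eps$-LDP hindsight protocol with $n$ users is $\gamma$-simulated by a passive $\eps$-LDP real-time protocol, with the following costs.
\begin{enumerate}
\item[(a)] If the hindsight protocol has no shared coins, $O(\gamma^{-2}n\log^2T)$ users suffice.
\item[(b)] With or without shared coins, $O(n\log^2T\cdot\log(nL/\gamma))$ users suffice in expectation, each sending at most one bit per round.
\end{enumerate}
\end{theorem}

In both parts, fix $x^\circ\in X$. Let $\F$ be the law of the function \eqref{eq:f} obtained by drawing the shared coins, a uniform user $i\in[n]$, and $z\sim R_i(x^\circ)$. Let $g$ be the rule that Theorem~\ref{thm:guess} gives for $\F$, and define $q_t$ by \eqref{eq:q}.

At setup the collector draws the shared coins and prepares one independent {\sf Tournament} for each $R_i$. This yields $Mn$ functions $f_a$ whose laws average to $\F$. By Theorem~\ref{thm:tour}, it suffices to supply in round $t$ conditionally independent probes of
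\begin{equation}\label{eq:target}
y_a=2\eps f_a(q_t),\qquad a=1,\dots,Mn.
\end{equation}

\subsection{One-bit mechanism}

Put $\kappa=\eps/5$. The next lemma is a streaming counterpart of the Euclidean randomizer of \cite{DJW}. It uses the complex Riesz product of Salem and Zygmund \cite{SZ}. For sparse sign vectors, \cite{OWW} obtained the same order of bias by a different construction.

\begin{lemma}\label{lem:bit}
There is an $\eps$-LDP mechanism that reads a vector $v$ with $\|v\|_2\le1$ one coordinate at a time, and answers $v_s$ immediately with a sign $b_s$ of mean $\kappa v_s$.
\end{lemma}

\begin{proof}
Give $b$ the density $w_v(b)=1+\kappa\,\mathrm{Im}\prod_s(1+\ii v_sb_s)$ with respect to uniform signs. The product has mean $1$ and modulus at most $\sqrt e$. So $w_v$ has mean $1$, and $|w_v-1|\le0.33\eps\le\tanh(\eps/2)$. This gives $w_v/w_{v'}\le e^\eps$. Expanding the product gives $\E b_s=\kappa v_s$.

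Averaging over the later signs deletes their factors from the product. Hence the law of $b_{\le s}$ depends only on $v_{\le s}$, and $b_s$ can be drawn from its conditional law when $v_s$ arrives.
\end{proof}

\stitle{Collection mechanism {\sf 1BitTrack}$(B)$, for $B\ge1$:} A user with counter $\mathbf c$ is assigned a uniform level $j$ at setup. In each round $t$ of that level, the user feeds $\Delta_t\mathbf c/\sqrt B$ to Lemma~\ref{lem:bit} and sends the sign. If the norm is about to exceed $1$, the user {\em overflows} and feeds zeros from then on. A user whose history leaves $X$ does the same. The mechanism is therefore always $\eps$-LDP.

The user's {\em sign for round $t$} is the one sent at the level-$j$ element of the chain of $t$. If there is no such element, the collector substitutes a fair sign. Define the {\em ideal sign} in the same way, but with conditional mean $\kappa\Delta_s\mathbf c/\sqrt B$ at the chain element $s$ even after an overflow. The two signs can be coupled to agree whenever $\En_j(\mathbf c)\le B$. Averaged over $j$ and the population, the ideal sign has mean
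\begin{equation}\label{eq:sign}
\frac{\kappa\,\E c_t}{L\sqrt B}=\frac yA,\qquad\text{where } y=2\eps\,\E c_t,\quad A=10L\sqrt B .
\end{equation}

\stitle{Forming a probe.} At setup, draw $K\sim\pi$ and put $\lambda=(KA)^2+1/4$. Recruit a Poisson number of users with mean $\lambda$. The expected number is $O(L^2B)$. Since $(KA)^2+(\lambda-\frac12)^2=\lambda^2$, there is an angle $\theta$ with $\lambda\sin\theta=KA$ and $\lambda\cos\theta=\lambda-\frac12$. Let $Y$ be $\theta$ times the sum of these users' signs for round $t$. With ideal signs,
\[
\E[e^{\ii Y}\mid K]=\exp\big(\lambda(\cos\theta-1)+\ii\lambda(y/A)\sin\theta\big)=e^{-1/2}e^{\ii Ky}.
\]
So $(K,Y)$ is a probe of $y$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Form the probes \eqref{eq:target} from the counters $f_a^g(x)$, using disjoint sets of users. With ideal signs the simulation is exact. The number of users of a probe is independent of its function. So by \eqref{eq:guess} and Markov's inequality, the expected number of users who overflow is at most $CnL^2B\cdot3e^{-B/4}$. This is at most $\gamma$ when $B$ is a large constant times $\log(nL/\gamma)$. The expected number of users is $O(nL^2B)$.
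\end{proof}

\subsection{Slowly changing values}

For a protocol that looks only at current values, no guess is needed. Consider a non-interactive $\eps$-LDP protocol with randomizers $R_1,\dots,R_n$ on $V$. Define
\[
d(v,v')=\frac1\eps\sup\left|\ln\frac{R_i(z\mid v)}{R_i(z\mid v')}\right|\le1,
\]
where the supremum is over $i$, $z$ and the shared coins. This is a pseudometric. For {\sf 1BitMean} on $[0,m]$ it is $O(|v-v'|/m)$.

\begin{theorem}\label{thm:current}
Let $k\ge1$, and suppose that $\sum_{t\ge2}d(x_{t-1},x_t)\le k$ for all $x\in X$. There is a passive $\eps$-LDP protocol with $O(kn\log^2T)$ users in expectation, each sending at most one bit per round, with the following property. In every round $t$ it produces a transcript distributed exactly as that of the given protocol on $n$ independent copies of $x_t$.
\end{theorem}

\begin{proof}
Use the same construction with the counters $c_t=f_z(x_t)$. By \eqref{eq:f} and the mean value theorem, $|f_z(v)-f_z(v')|\le2d(v,v')$. The intervals $(t^-,t]$ of one level are disjoint, only one of them starts at $0$, and $d^2\le d$. Hence $\En_j\le1+4k$. With $B=1+4k$ nobody overflows.
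\end{proof}

\subsection{Pooled mechanism}

The extra logarithm in Theorem~\ref{thm:main}(b) pays for the largest energy among many counters. To pay only for the average, we let every user report on all counters under one budget. The probes must still be nearly independent, and the next lemma provides this.

\begin{lemma}\label{lem:gauss}
There is an $\eps$-LDP mechanism that reads a vector of norm at most $1$ and answers each coordinate immediately, with the following property. If $N$ users run it on fixed vectors with average $\bar v$, the collector obtains, coordinate by coordinate, a vector within total variation distance $C/\sqrt N$ of $\mathcal N\big(\bar v,\frac2{\kappa^2N}I\big)$. The constant does not depend on the dimension.
\end{lemma}

\begin{proof}
Let $\chi_v(G)=\exp(\ii\langle v,G\rangle+\|v\|^2/2)$. The user sends a vector $G$ with density
\[
w_v=1+\kappa\,\mathrm{Im}\,\chi_v+\kappa^2(1-\mathrm{Re}\,\chi_v)
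\]
with respect to the standard Gaussian. The function $\chi_v$ is a product of factors of mean $1$, one for each coordinate. Also
\[
|w_v-1|\le\kappa\sqrt e+\kappa^2(1+\sqrt e)\le0.44\eps\le\tanh(\eps/2).
\]
Privacy and sequential sampling follow as in Lemma~\ref{lem:bit}.

The component of $G$ orthogonal to $v$ is standard Gaussian and independent of the component $\zeta$ along $v$. For a standard normal $Z$, we have $\E Z\sin(sZ)=se^{-s^2/2}$ and $\E Z^2\cos(sZ)=(1-s^2)e^{-s^2/2}$. Hence $\E\zeta=\kappa\|v\|$ and $\E\zeta^2=1+\kappa^2\|v\|^2$. These are the first two moments of $\zeta'\sim\mathcal N(\kappa\|v\|,1)$. Both variables have bounded third absolute moments.

The collector draws a standard Gaussian vector $G_0$ and forms $G_0+N^{-1/2}\sum_uG_u$. Following Lindeberg, replace the reports $G_u$ by $\mathcal N(\kappa v_u,I)$ one at a time. One replacement changes the law by at most
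\[
\TV\big(Z+\zeta/\sqrt N,\ Z+\zeta'/\sqrt N\big).
\]
To bound this, let $\varphi$ be the normal density and expand $\varphi(\cdot-h)$ to second order in $h$. The remainder has $L^1$ norm at most $|h|^3\|\varphi'''\|_1/6$. The other terms have equal expectations for $h=\zeta/\sqrt N$ and $h=\zeta'/\sqrt N$. So each replacement costs $O(N^{-3/2})$. After $N$ replacements the law is $\mathcal N(\kappa\sqrt N\,\bar v,2I)$. Divide by $\kappa\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $B=C_1n/\gamma$ and $N=\lceil C_2nL^2/\gamma^2\rceil$, with large constants $C_1$ and $C_2\ge200C_1$. At setup the collector also draws independent $K_a\sim\pi$. Each of $N$ users feeds Lemma~\ref{lem:gauss} the coordinates
\[
v_{t,a}=K_a\,\Delta_tf_a^g(x)/\sqrt{BL}
\]
in order of increasing $t$, with the same overflow rule as before. The protocol is passive and $\eps$-LDP.

{\em Overflow.} Fix $x\in X$. An overflow requires $S=\sum_aK_a^2\,\En(f_a^g(x))>B$. Write $S=\sum_{i\le n}S_i$, where $S_i$ collects the $M$ terms of tournament $i$. The $S_i$ are independent because there are no shared coins. By \eqref{eq:guess} and $\E K^4<\infty$, both $\sum_i\E S_i$ and $\sum_i\E S_i^2$ are at most $Cn$. Chebyshev's inequality gives $\Pr[S>B]\le4Cn/B^2$. Let $\delta$ be the probability that a user drawn from $p$ overflows, given the setup. Then
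\begin{equation}\label{eq:delta}
\E\delta^2\le\E\delta\le\frac{4C\gamma^2}{C_1^2\,n}.
\end{equation}

{\em Noise.} Condition on the setup and the histories. At a cost of $C/\sqrt N\le\gamma/2$ in total variation, assume that the collector's vector is exactly Gaussian. For each $a$, the collector sums its coordinates $(s,a)$ over the chain of $t$ and multiplies by $2\eps\sqrt{BL}$. The result is $K_a\hat y_a$ plus Gaussian noise, where $\hat y_a$ is $2\eps$ times the users' average of the sum of their retained increments. The noises are independent across $a$, and have known variance at most
\[
L\cdot4\eps^2BL\cdot\frac2{\kappa^2N}=\frac{200BL^2}N\le1.
\]
The collector adds independent Gaussian noise to make each variance exactly $1$.

{\em Comparison with exact probes.} A user's retained increments form an initial segment, in time, of the chain. Their sum is therefore an entry of the counter, or $0$. Given the setup, $\hat y_a$ is thus an average of $N$ independent variables in $[-2,2]$ whose mean is within $4\delta$ of $y_a$. So $\E[(\hat y_a-y_a)^2\mid\text{setup}]\le4/N+16\delta^2$.

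Two Gaussians with identity covariance have total variation distance at most the Euclidean distance between their means. Hence replacing every $\hat y_a$ by $y_a$ costs at most
\[
\E\Big[\Big(\sum_aK_a^2\Big)^{1/2}\Big(\frac4N+16\delta^2\Big)^{1/2}\Big]
\le\Big(Cn\Big(\frac4N+16\,\E\delta^2\Big)\Big)^{1/2}\le\frac\gamma2,
\]
by Cauchy--Schwarz and \eqref{eq:delta}. After this replacement the collector holds conditionally independent probes of \eqref{eq:target}.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

\stitle{The forecasting task.} Each user is undecided for a while and may then make a permanent choice, such as accepting or declining an update. Formally, $V=\{-1,0,1\}$, and a history stays constant once it is nonzero. In round $t$, an answer is acceptable if it is within $\alpha$ of a final mean that is still possible:
\[
|a_t-\E x_t|\le\alpha+\Pr[x_t=0].
\]

\begin{theorem}\label{thm:lower}
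Let $0<\alpha\le1/2$. A non-interactive hindsight protocol without shared coins solves forecasting with error $1/10$ and $O(1/(\alpha\eps)^2)$ users. Every $\eps$-LDP real-time protocol with error $1/3$ needs $\Omega(\log^2T/(\alpha\eps)^2)$ users, whatever interaction it uses.
\end{theorem}

Varying $\alpha$ shows that, for fixed $\gamma\le1/5$, Theorem~\ref{thm:main}(a) is optimal for every $T$ and every $n\ge C/\eps^2$.

We use the standard product structure of interactive transcripts (see \cite{BJKS,DR}). Fix a real-time protocol with $N$ users. The density of its transcript through round $t$ is a data-independent factor times $\prod_u\ell_u^t(x^u)$, where $x^u$ is the history of user $u$. The factor $\ell_u^t(x)$ depends only on the transcript and $x_{\le t}$. By privacy, it varies with $x$ by a factor of at most $e^\eps$. Extend $\ell_u^t$ linearly to populations, and let $P_p^t$ be the law of this transcript on population $p$.

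The ratio $\ell_u^t(x)/\ell_u^t(p)$ is the likelihood ratio for giving user $u$ the history $x$. It is therefore a martingale in $t$ with mean $1$ under $P_p$.

\begin{lemma}\label{lem:kl}
Let $\rho_u=\ell_u^t(p')/\ell_u^t(p)$. Then $\KL(P_p^t\|P_{p'}^t)\le3\sum_u\E_{P_p}(\rho_u-1)^2\le12N\eps^2$.
\end{lemma}

\begin{proof}
The divergence is $\sum_u\E[-\ln\rho_u]$. Apply $-\ln\rho\le-(\rho-1)+(\rho-1)^2/\rho$, together with $\E\rho_u=1$ and $e^{-\eps}\le\rho_u\le e^\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In hindsight, estimate $\E x_T$ within $\alpha$ by {\sf 1BitMean}, and use this answer for every round.

For the lower bound, let $p$ be the following population. With probability $1-2\alpha$ a user chooses a uniform sign in round $1$, and otherwise the user never chooses. Let $H_t=\sum_{s\le t}1/s$. Obtain $p^{t,b}$ from $p$ by letting the users of the second kind choose $b\in\{\pm1\}$ in round $s\le t$ with probability $1/((t-s+1)H_t)$.

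Under $p^{t,b}$, every acceptable answer in round $t$ has sign $b$. So the two transcript laws are at distance at least $1/3$, and one of them is at distance at least $1/6$ from $P_p^t$. Pinsker's inequality gives
\begin{equation}\label{eq:need}
\sum_b\KL\big(P_p^t\,\|\,P^t_{p^{t,b}}\big)\ge1/18\qquad\text{for every }t.
\end{equation}

Fix a user $u$ and a sign $b$. Let $x^{(s)}$ be the history that chooses $b$ in round $s$, and put
\[
Z_{s,t}=\frac{\ell_u^t(x^{(s)})-\ell_u^t(0,\dots,0)}{\ell_u^t(p)}.
\]
Under $P_p$ this is a martingale in $t$. It is bounded by $e^\eps-1\le2\eps$. Because the protocol runs in real time, it vanishes for $t<s$. Thus $d_{s,t'}=\|Z_{s,t'}-Z_{s,t'-1}\|_{L^2}$ satisfies $\sum_{t'}d_{s,t'}^2\le4\eps^2$.

The ratio $\rho^t=\ell_u^t(p^{t,b})/\ell_u^t(p)$ satisfies $H_t(\rho^t-1)=2\alpha\sum_{s\le t}Z_{s,t}/(t-s+1)$. Orthogonality of martingale increments and the triangle inequality give
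\[
H_t^2\,\E(\rho^t-1)^2\le4\alpha^2\sum_{t'\le t}\Big(\sum_{s\le t'}\frac{d_{s,t'}}{(t-t')+(t'-s)+1}\Big)^2.
\]
Hilbert's inequality \cite[Chapter IX]{HLP} says that the matrix $(1/(a+a'+1))_{a,a'\ge0}$ has operator norm at most $\pi$. Applying it for each $t'$,
\[
\sum_tH_t^2\,\E(\rho^t-1)^2\le4\pi^2\alpha^2\sum_{s,t'}d_{s,t'}^2\le16\pi^2\alpha^2\eps^2T.
\]
Sum over $u$ and $b$, and use Lemma~\ref{lem:kl} and \eqref{eq:need}. This gives $\frac1{18}\sum_{t\le T}H_t^2\le96\pi^2N\alpha^2\eps^2T$. The left side is $\Omega(T\log^2T)$.
\end{proof}

\section{Interactive hindsight protocols}

\subsection{Simulating $r$ stages}

With interaction, the functions to be tracked depend on earlier messages, and so on the unknown population. The exponential moment in Theorem~\ref{thm:guess} lets one guessing rule serve all populations.

\begin{theorem}\label{thm:stages}
Let $0<\gamma\le1/2$. Every $r$-stage $\eps$-LDP hindsight protocol with $n$ users is $\gamma$-simulated by an interactive $\eps$-LDP real-time protocol with $\eps^{-2}(nL/\gamma)^{O(r)}$ users.
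\end{theorem}

Let $a(i)$ be the stage of user $i$. A {\em hybrid} $H=\Pi(q^1,\dots,q^r)$ is the law of the transcript when stage $a$ is run on population $q^a$. Define $\F(H)$ as follows. Draw a transcript from $H$ and a uniform $i\in[n]$. Let $R_i$ be the randomizer that this transcript assigns to user $i$. Draw a fresh $z\sim R_i(x^\circ)$, and return $i$ and the function $f=f_z$ of \eqref{eq:f}.

Let $H^\circ$ be the transcript law when everyone holds $x^\circ$. Take $g$ from Theorem~\ref{thm:guess} for $\F(H^\circ)$, and define $q_t$ by \eqref{eq:q}. Every hybrid has density at most $e^n$ with respect to $H^\circ$. So for every hybrid $H$ and every $x\in X$,
\begin{equation}\label{eq:hyb}
\E_{\F(H)}\frac1L\sum_je^{\En_j(f^g(x))/4}\le3e^n,\qquad\text{and hence}\qquad\E_{\F(H)}\En(f^g(x))\le9n.
\end{equation}
For one randomizer, the $\chi^2$ divergence between its message laws on $q$ and $q'$ is at most $4e\,\E_{z\sim\mu}(f_z(q)-f_z(q'))^2$. Since $\KL\le\chi^2$, the chain rule gives
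\begin{equation}\label{eq:chain}
\KL(H\,\|\,\Pi(q))\le11n\,\E_{\F(H)}\big(f(q^{a(i)})-f(q)\big)^2.
\end{equation}
Define the {\em drift} $\mathrm{dr}(s,t)=\E_{\F(\Pi(q_s))}(f(q_t)-f(q_s))^2$.

\begin{lemma}\label{lem:epochs}
For $0<\tau<1$, the rounds can be split into at most $J=\lceil1+36nL^2/\tau^2\rceil^r$ intervals such that $\mathrm{dr}(s,t)\le14n\tau$ whenever $s$ and $t$ lie in the same interval.
\end{lemma}

\begin{proof}
First, for any counter and any rounds $t_0<t_1<\cdots$,
\begin{equation}\label{eq:var}
\sum_b(c_{t_b}-c_{t_{b-1}})^2\le4L^2\En(\mathbf c).
\end{equation}
Indeed, each difference is a signed sum of at most $2L$ increments $\Delta_s\mathbf c$, namely those with $s$ in exactly one of the two chains. The rounds whose chain contains $s$ form the interval $[s,s+2^{j(s)})$, so each increment occurs at most twice. Now apply Cauchy--Schwarz.

We build $r$ nested partitions, starting from $[T]$ at depth $0$. Consider an interval at depth $a-1$. Let $s_1,\dots,s_{a-1}$ be the left endpoints of the intervals containing it at depths $1,\dots,a-1$. Put
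\[
\|q-q'\|_a^2=\E_{\F(H)}\big[\mathbf 1_{a(i)=a}\,(f(q)-f(q'))^2\big],
\]
where $H$ is any hybrid that begins with $q_{s_1},\dots,q_{s_{a-1}}$. The later populations do not affect this quantity.

Scan the interval, and start a new piece whenever $\|q_t-q_s\|_a>\tau$, where $s$ is the left endpoint of the current piece. By convexity and \eqref{eq:hyb}, the counter $(f(q_t))_t$ has expected energy at most $9n$. So \eqref{eq:var} allows at most $36nL^2/\tau^2$ cuts. This bounds the number of intervals at depth $r$ by $J$.

For an interval at depth $r$, take $H=\Pi(q_{s_1},\dots,q_{s_r})$. Every $t$ in the interval satisfies $\sum_a\|q_t-q_{s_a}\|_a^2\le r\tau^2$. By \eqref{eq:chain}, Pinsker's inequality and $r\le n$, it also satisfies $\TV(H,\Pi(q_t))\le2.5n\tau$. For $s,t$ in the interval, the quantity $(f(q_t)-f(q_s))^2\in[0,4]$ has mean at most $4r\tau^2$ under $\F(H)$. Hence $\mathrm{dr}(s,t)\le4r\tau^2+10n\tau\le14n\tau$.
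\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stages}]
Put $\eta=\gamma^2/(100n)$ and $\tau=\eta/(14n)$. Take $J$ from Lemma~\ref{lem:epochs}, and put $\delta=\gamma/(2J)$. The protocol works in epochs, the first starting in round $1$. In round $s$ the collector can sample from $\Pi(q_s)$: it runs the hindsight protocol on $n$ fresh users, each of whom draws an input from $g_{x_{\le s}}$. (A user outside $X$ uses $x^\circ$.) When an epoch starts in round $s$, the collector draws one such transcript and uses it throughout the epoch.

{\em Monitoring.} Using further independent runs, it draws $m=\lceil C\eta^{-2}\log(T/\delta)\rceil$ functions from $\F(\Pi(q_s))$. It tracks each counter $f^g(x)$ with
\[
\big\lceil CL^2B\,\eps^{-2}\eta^{-2}\log(Tm/\delta)\big\rceil
\]
fresh users running {\sf 1BitTrack}$(B)$, where $B=C(n+\log(Lm/(\eta\delta)))$. These users send their signs for past rounds on joining. By \eqref{eq:sign}, their average sign times $L\sqrt B/\kappa$ estimates $f(q_t)$, with bias at most $2L\Pr[\text{overflow}\mid f]$. By \eqref{eq:hyb}, this bound on the bias has expectation at most $6Le^{n-B/4}$.

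Markov's and Hoeffding's inequalities now show that, with probability at least $1-\delta/2$, all estimates in all rounds are within $\eta/50$. By Hoeffding's inequality again, with probability at least $1-\delta/2$ the average of $(f(q_t)-f(q_s))^2$ over the $m$ functions is within $\eta/2$ of $\mathrm{dr}(s,t)$ for every $t$. So, except with probability $\delta$, the collector knows $\mathrm{dr}(s,t)$ within $\eta$ in every round $t\ge s$. When its estimate exceeds $2\eta$, it starts a new epoch before answering. It starts at most $J$ epochs.

{\em Analysis.} With probability at least $1-\gamma/2$, all monitors are accurate. In that event a restart requires $\mathrm{dr}(s,t)>\eta$. Successive epochs therefore start in different intervals of Lemma~\ref{lem:epochs}, and the cap $J$ never blocks a restart. Within an epoch $\mathrm{dr}(s,t)\le3\eta$, so \eqref{eq:chain} and Pinsker's inequality give $\TV(\Pi(q_s),\Pi(q_t))\le\gamma/2$. Conditionally on the monitors, the transcript in use has law $\Pi(q_s)$. This proves $\gamma$-simulation.

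Each user takes part in one $\eps$-LDP mechanism, chosen before that user sends anything. Each epoch uses $\eps^{-2}$ times a polynomial in $n$, $L$, $1/\gamma$ and $\log J$ users, and $J=(nL/\gamma)^{O(r)}$.
\end{proof}

\subsection{The exponent must grow with the number of stages}

\stitle{The unanimity task.} Let $X=\{0,1\}^T$, and let $U_t$ be the probability that two independent users agree in all of the first $t$ rounds. The answer must be ``yes'' if $U_t=1$ and ``no'' if $U_t\le1/2$. Otherwise either answer is acceptable.

\begin{theorem}\label{thm:sep}
Let $b=\lceil(T+1)^{1/r}\rceil$. A hindsight protocol with at most $r$ stages solves unanimity with error $1/10$ and $O(\eps^{-2}rb\log(rb))$ users. Every $\eps$-LDP real-time protocol with error $1/3$ needs $\Omega(T/\eps^2)$ users.
\end{theorem}

For fixed $r$ and $\eps$, hindsight needs $O(T^{1/r}\log T)$ users. So the exponent in Theorem~\ref{thm:stages} cannot be less than $r$, and a polylogarithmic overhead is already impossible for two stages. With $\lceil\log_2(T+1)\rceil$ stages, the gap is $O(\log T\log\log T)$ against $\Omega(T)$.

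\begin{proof}
{\em Hindsight.} We search for the first disagreement with equality tests, as in \cite{Nisan}. For a shared uniformly random $f:\{0,1\}^t\to\{\pm1\}$, we have $\E_f\,f(p_{\le t})^2=U_t$. Estimate $f(p_{\le t})$ by {\sf 1BitMean} with $C/\eps^2$ users, clip to $[-1,1]$, and square. The result has mean within $1/10$ of $U_t$. Comparing the average of $O(\log(rb))$ repetitions with $3/4$ gives an acceptable answer for round $t$, except with probability $1/(10rb)$.

Label round $0$ ``yes'' and round $T+1$ ``no''. In each stage, test at most $b-1$ evenly spaced rounds in the current gap, and keep an adjacent pair labeled yes, no. After $r$ stages the pair is $(s,s+1)$. Answer ``yes'' through round $s$ and ``no'' afterwards. Since $U_t$ is nonincreasing, all answers are acceptable if all tests were.

{\em Real time.} Fix $t$ and a prefix $h$ of length $t-1$. For $S\subseteq[N]$, let $P_S$ be the law of the transcript through round $t$ when the users in $S$ hold $h1$ and the others hold $h0$. Put $\eta=\TV(P_\emptyset,P_{[N]})$, and let $\mathrm{Aff}(P,Q)=\int\sqrt{PQ}$. We use the standard bounds $1-\mathrm{Aff}\le\TV\le\sqrt{2(1-\mathrm{Aff})}$.

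By the product structure, $P_\emptyset,P_S,P_{S^c},P_{[N]}$ have densities of the form $A_0B_0$, $A_1B_0$, $A_0B_1$, $A_1B_1$. As in \cite{BJKS},
\[
\mathrm{Aff}(P_\emptyset,P_S)+\mathrm{Aff}(P_{S^c},P_{[N]})=\int\sqrt{A_0A_1}\,(B_0+B_1)\ge2\,\mathrm{Aff}(P_\emptyset,P_{[N]})\ge2-2\eta .
\]
Hence $\TV(P_\emptyset,P_S)\le2\sqrt\eta$ for every $S$. A population that is uniform on $\{h0,h1\}$ gives a mixture of the $P_S$ and requires ``no'', while $P_\emptyset$ requires ``yes''. So $2\sqrt\eta\ge1/3$, and $\eta\ge1/36$.

Now give all users the same uniformly random history $x$, and let $\omega$ be the transcript. By Pinsker's inequality, $I(x_t;\omega_{\le t}\mid x_{<t}=h)\ge\eta^2/2\ge c$ for every $t$ and $h$. The chain rule gives $I(x;\omega)\ge cT$. Lemma~\ref{lem:kl}, applied to populations that are point masses, gives $I(x;\omega)\le12N\eps^2$. Therefore $N=\Omega(T/\eps^2)$.
\end{proof}

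\end{document}
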